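# A short proof of a corrected local convergence theorem for a Levenberg-Marquardt method for nonsmooth complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Song and Gao stated a local convergence theorem for a Levenberg-Marquardt method for nonsmooth complementarity problems under a local error bound. Their rate depends on the exponent $p$ of a linearization estimate. That estimate does not follow from their assumptions, and the theorem as printed fails for a linear problem in two variables. Taking a weaker form of the estimate as a hypothesis, we give a short proof based on one recurrence for the step length. For $p>(\sqrt5-1)/2$, iterates started near a solution converge to a nearby solution with order $\min\{p(1+p),2\}$. For $p<1$ this improves the stated order $p^2(1+p)$. An example shows that the method can cycle when $p\leqslant(\sqrt5-1)/2$.

**KEYWORDS:** nonsmooth equations, local error bound, order of convergence

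**MSC2010:** 90C33

## INTRODUCTION

Given locally Lipschitzian maps $F=(f_1,\dots,f_n)$ and $Z=(z_1,\dots,z_n)$ on $\mathbb R^n$, the complementarity problem asks for $x$ such that

$$F(x)\geqslant0,\quad Z(x)\geqslant0,\quad F(x)^{\mathrm T}Z(x)=0.\tag{1}$$

Its solutions form the zero set $X$ of

$$G(x):=(\min\{f_1(x),z_1(x)\},\dots,\min\{f_n(x),z_n(x)\}).\tag{2}$$

Song and Gao[1] apply a Levenberg-Marquardt (LM) method to $G$, with an easily computed set of matrices $V(x)$ in place of the Jacobian. Their Theorem 1 assumes semismooth regular data and a local error bound. It asserts convergence of order $q=p^2(1+p)$ for $p<1$ and $q=2$ for $p\geqslant1$, and quadratic convergence for strongly semismooth data. The number $p>0$ is defined by their Lemma 1, which, read with a norm on the left, is the estimate

$$\|G(y)-G(x)-\xi(y-x)\|\leqslant c_1\|y-x\|^{1+p},\quad \xi\in V(x).\tag{3}$$

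**The theorem is false as printed.** Estimate (3) forces $G$ to be differentiable, so it does not follow from semismoothness. Example 1 below has linear data, a unique solution and a global error bound, yet the iterates do not converge superlinearly. Some further hypothesis is therefore unavoidable.

We assume a local condition weaker than (3), which allows $G$ to be nonsmooth. Under this condition and the error bound, we obtain for every $p>0$ the step estimate with which the proof in Ref. 1 ends, with a larger exponent when $p<1$. For $p>(\sqrt5-1)/2$ we prove local convergence to a solution with order $\min\{p(1+p),2\}\geqslant q$. This range contains every $p$ for which $q\geqslant1$. For all remaining $p$, Example 2 shows that convergence can fail even when (3) holds near the solution.

For smooth equations, Yamashita and Fukushima[2] proved quadratic decrease of the distance to the solution set under an error bound, and Fan and Yuan[3] proved quadratic convergence of the iterates. Refs. 4, 5 treat Hölder continuous Jacobians, with more general error bounds and parameters. For the parameter used here, they give the order $p(1+p)$ for the distance, and Theorem 1 of Ref. 5 gives convergence when $p(1+p)>1$. The rate for the iterates in that theorem does not cover this parameter. Ref. 6 has a related analysis of proximal Newton methods. Nonsmooth equations are treated under nonsingularity in Ref. 7, and under error bounds with additional conditions in Refs. 8, 9.

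The proof in Ref. 1 follows the usual route of Refs. 2–5. One bounds the step by the distance to $X$, derives a recurrence for that distance, and then transfers the rate to the steps or iterates. Our simplification is that a single inequality bounds the step both above and below by powers of the residual. The recurrence for the steps follows in one line. The distance recurrence and the transfer, which loses a factor $p$ in Ref. 1, are no longer needed.

The remaining ingredients are known. Comparison with a nearest solution is due to Ref. 2. Comparison of a rapidly decreasing step with the error is classical[3,10]. Our two-part hypothesis is modelled on the assumptions of Facchinei, Fischer and Herrich[8].

## PRELIMINARIES

Norms are Euclidean. We write $a\lesssim b$ if $a\leqslant Cb$, where $C$ depends only on the problem and the fixed parameters of the algorithm.

For a locally Lipschitzian function $\phi$, the B-differential $\partial_B\phi(x)$ consists of the limits of derivatives of $\phi$ at points of differentiability tending to $x$. Let $V(x)$ be the set of matrices whose $i$th row lies in

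$$V_i(x)=\begin{cases}\partial_Bf_i(x),&f_i(x)\leqslant z_i(x),\\ \partial_Bz_i(x),&f_i(x)>z_i(x).\end{cases}\tag{4}$$

Since $F$ and $Z$ are locally Lipschitzian, $V$ is locally bounded, $G$ is locally Lipschitzian and $X$ is closed.

A locally Lipschitzian, directionally differentiable function $\phi$ is $p$-order semismooth[11] at $x^*$ if, for $x$ near $x^*$,

$$|\phi(x)-\phi(x^*)-\eta(x-x^*)|\lesssim\|x-x^*\|^{1+p},\quad \eta\in\partial_B\phi(x).\tag{5}$$

For $p=1$ it is called strongly semismooth. Affine functions are strongly semismooth, and all $C^1$ functions are semismooth and regular.

## ALGORITHM AND CONVERGENCE ANALYSIS

We study the method of Ref. 1 with stopping tolerance zero.

**Algorithm 1**

Step 1: Choose $x_0$, $\mu_0>0$, $0<m<1$ and $M>0$. Put $k=0$.

Step 2: If $G(x_k)=0$, stop.

Step 3: Choose any $\xi_k\in V(x_k)$, put $\lambda_k=\mu_k\|G(x_k)\|^2$, and find $d_k$ from

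$$\xi_k^{\mathrm T}(G(x_k)+\xi_kd_k)+\lambda_kd_k=0.\tag{6}$$

Step 4: Form the ratio

$$r_k=\frac{\|G(x_k)\|^2-\|G(x_k+d_k)\|^2}{\|G(x_k)\|^2-\|G(x_k)+\xi_kd_k\|^2}.$$

Let $\mu_{k+1}$ be $\min\{4\mu_k,M\}$ if $r_k<\frac14$, $\max\{\mu_k/4,m\}$ if $r_k>\frac34$, and $\mu_k$ otherwise.

Step 5: Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

**Remark 1** Equation (6) says that $d_k$ minimizes the strictly convex function $\|G(x_k)+\xi_kd\|^2+\lambda_k\|d\|^2$. From Step 4, the convergence proof uses only that $\min\{\mu_0,m,M\}\leqslant\mu_k\leqslant\max\{\mu_0,m,M\}$. If the algorithm stops, we continue the sequence with zero steps.

The first three assumptions below are those of Ref. 1. The fourth is the added hypothesis, and with it A$_2$ is not needed.

(A$_1$) There is a solution $x^*\in X$.

(A$_2$) Every $f_i$ and $z_i$ is semismooth and regular.

(A$_3$) $\operatorname{dist}(x,X)\lesssim\|G(x)\|$ for $x$ near $x^*$.

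(A$_4$) There is $p>0$ such that, for all $x,y$ near $x^*$ and all $\xi\in V(x)$,

$$\|G(x)+\xi(y-x)\|\lesssim\|y-x\|^{1+p}\quad\text{if }y\in X,\tag{7}$$

$$\|G(y)\|\lesssim\|G(x)+\xi(y-x)\|+\|y-x\|^{1+p}.\tag{8}$$

By the triangle inequality, (3) implies A$_4$ with the same $p$. The next proposition verifies A$_4$ from conditions on the data. It is not used in the proof of the theorem.

**Proposition 1** *Let $x^*\in X$ and $0<p\leqslant1$. Then* A$_4$ *holds in each of the following cases.*

(i) *$F$ and $Z$ have $p$-Hölder continuous Jacobians near $x^*$, and $f_i(x^*)\neq z_i(x^*)$ for all $i$.*

(ii) *All $f_i$ and $z_i$ are $p$-order semismooth at $x^*$, and the matrices in $V(x)$ have uniformly bounded inverses for $x$ near $x^*$.*

*In case* (ii), A$_3$ *also holds and $x^*$ is isolated in $X$.*

*Proof:* In case (i), the choice in (4) is constant near $x^*$, and Taylor's formula gives (3) there.

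In case (ii), translate so that $x^*=0$. By continuity, any function selected in (4) at a point near $0$ vanishes at $0$. Thus (5) gives $\|G(x)-\xi x\|\lesssim\|x\|^{1+p}$. Since $\|x\|\lesssim\|\xi x\|$, we get $\|x\|\lesssim\|G(x)\|$ near $0$. Hence $0$ is an isolated solution, and A$_3$ and (7) hold. Moreover,

$$\begin{aligned}\|y\|\lesssim\|\xi y\|&\leqslant\|G(x)+\xi(y-x)\|+\|G(x)-\xi x\|\\&\lesssim\|G(x)+\xi(y-x)\|+\|y-x\|^{1+p}+\|y\|^{1+p}.\end{aligned}$$

For small $y$ the last term can be absorbed on the left. Then $\|G(y)\|\lesssim\|y\|$ gives (8). $\square$

**Theorem 1** *Let* A$_1$, A$_3$ *and* A$_4$ *hold, and put $\tau=\min\{p(1+p),2\}$.*

(i) *There is a ball $U$ centred at $x^*$ such that $\|d_{k+1}\|\lesssim\|d_k\|^\tau$ whenever $x_k,x_{k+1}\in U$.*

(ii) *If $p>(\sqrt5-1)/2$ and $x_0$ is sufficiently close to $x^*$, then $\{x_k\}$ converges to some $\hat x\in X$, and*

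$$\|x_{k+1}-\hat x\|\lesssim\|x_k-\hat x\|^\tau\quad\text{for all }k\geqslant0.$$

*In particular, the convergence is quadratic if $p\geqslant1$. If $x^*$ is isolated in $X$, then $\hat x=x^*$.*

*Proof:* Assumption A$_4$ remains true when $p$ is decreased, so we may take $p\leqslant1$. Write $g_k=\|G(x_k)\|$.

(i) Let $x_k$ be near $x^*$, with $0<g_k\leqslant1$, and let $y\in X$ be nearest to $x_k$. Then $\|y-x^*\|\leqslant2\|x_k-x^*\|$, so (7) applies, and $\|y-x_k\|\lesssim g_k$ by A$_3$. Comparing the minimizer $d_k$ with $y-x_k$ gives

$$\|G(x_k)+\xi_kd_k\|^2+\mu_kg_k^2\|d_k\|^2\lesssim g_k^{2+2p}+g_k^4\lesssim g_k^{2+2p}.\tag{9}$$

The second term on the left shows that $\|d_k\|\lesssim g_k^p$. The first shows that $\|G(x_k)+\xi_kd_k\|\leqslant g_k/2$ for $x_k$ in a small ball $U$ about $x^*$, whence $\|\xi_kd_k\|\geqslant g_k/2$. As $V$ is locally bounded,

$$g_k\lesssim\|d_k\|\lesssim g_k^p\quad\text{for }x_k\in U.\tag{10}$$

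This also holds when $g_k=0$. If $x_k,x_{k+1}\in U$, then (8), (9) and (10) give

$$\|d_{k+1}\|\lesssim g_{k+1}^p\lesssim\bigl(g_k^{1+p}+\|d_k\|^{1+p}\bigr)^p\lesssim\|d_k\|^{p(1+p)}.$$

(ii) Here $\tau>1$. By (i) and (10), we may shrink $U$ to a closed ball such that $\|d_{k+1}\|\leqslant\frac13\|d_k\|$ whenever $x_k,x_{k+1}\in U$. If $x^*$ is isolated, we also arrange that $U\cap X=\{x^*\}$.

For $x_0$ close to $x^*$, (10) shows that $\|x_0-x^*\|+\frac32\|d_0\|$ is less than the radius of $U$. If $x_0,\dots,x_k\in U$, then $\|x_{k+1}-x_0\|\leqslant\sum_{j\leqslant k}3^{-j}\|d_0\|\leqslant\frac32\|d_0\|$, so $x_{k+1}\in U$. Thus all iterates lie in $U$ and converge to some $\hat x\in U$, and $G(\hat x)=0$ by (10). Summing the tail gives

$$\|x_{k+1}-\hat x\|\leqslant\tfrac32\|d_{k+1}\|\leqslant\tfrac12\|d_k\|.$$

Hence $\|d_k\|\leqslant2\|x_k-\hat x\|$ by the triangle inequality, and

$$\|x_{k+1}-\hat x\|\leqslant\tfrac32\|d_{k+1}\|\lesssim\|d_k\|^\tau\lesssim\|x_k-\hat x\|^\tau.\qquad\square$$

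**Remark 2** The statement in Ref. 1 names $x^*$ as the limit, but a nonisolated limit cannot be prescribed. For $F(u,v)=(u,0)$ and $Z=(1,1)$, all four assumptions hold at the origin, and the algorithm never changes $v$.

## COUNTEREXAMPLES

The two examples show that neither A$_4$ nor the restriction on $p$ can be dropped from Theorem 1(ii), even when A$_2$ holds. In both, $x=(u,v)\in\mathbb R^2$ and $x^*=0$.

**Example 1** Take

$$F(x)=(-u-v,\,0),\qquad Z(x)=(u,v).$$

The data are linear, hence regular and strongly semismooth. A solution has $u,v\geqslant0$ and $u+v\leqslant0$, so $X=\{0\}$. Since $G$ is continuous, positively homogeneous and nonzero on the unit circle, $\|x\|\lesssim\|G(x)\|$ everywhere. Thus A$_1$, A$_2$ and A$_3$ hold.

On the wedge $W=\{(u,v):v>0,\ -v\leqslant u\leqslant0\}$, the second component of $G$ and the second row of $\xi\in V(x)$ vanish. For any $\lambda>0$, equation (6) sends $(u,v)\in W$ to

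$$\Bigl(\frac{\lambda u}{1+\lambda},\,v\Bigr)\qquad\text{or}\qquad(u-t,\,v-t),\quad t=\frac{u+v}{2+\lambda},$$

according as (4) selects $z_1$ or $f_1$. Since $0\leqslant t\leqslant(u+v)/2\leqslant v/2$, both points lie in $W$ and have second coordinate at least $v/2$. Therefore, for every $x_0=(u_0,v_0)\in W$,

$$\|x_k\|\geqslant2^{-k}v_0\quad\text{for all }k.$$

This excludes superlinear convergence from starting points arbitrarily close to the unique solution, contrary to Theorem 1 of Ref. 1.

**Example 2** Let $p=(\sqrt5-1)/2$ and $b=1+p=1/p$. We construct a problem satisfying A$_1$, A$_2$, A$_3$ and, on bounded sets, (3), for which Algorithm 1 has cycles arbitrarily near $0$. On bounded sets, (3) then holds for every smaller positive exponent as well.

For $j\geqslant1$, put $s_j=8^{-j}$ and $t_j=2bs_j^b$. By the intermediate value theorem there is $\kappa_j\in[4,5]$ with

$$\kappa_j=4+2\kappa_j^2s_j^2.\tag{11}$$

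Fix a smooth function $\chi$, supported in $(\frac12,\frac32)$ and equal to $1$ near $1$. Define

$$h_j(u,w)=t_js_j\Bigl(\frac{|u|}{s_j}+\kappa_j-1\Bigr)\chi\Bigl(\frac{|u|}{s_j}\Bigr)\chi\Bigl(\frac w{t_j}\Bigr),\qquad h=\sum_{j\geqslant1}h_j.$$

The $h_j$ are smooth and have disjoint supports. Since $t_j\lesssim s_j$, we have $\|\nabla h_j\|\lesssim s_j$ and $\|\nabla^2h_j\|\lesssim s_j/t_j$, uniformly in $j$. Thus the series converges in $C^1$. As $t_j^p\geqslant s_j$,

$$\|\nabla h_j(a)-\nabla h_j(a')\|\lesssim s_j\min\{1,\|a-a'\|/t_j\}\leqslant\|a-a'\|^p.$$

At most two indices contribute for any pair $a,a'$, so $\nabla h$ is $p$-Hölder continuous. Now set

$$w=v+|u|^b,\qquad F(x)=(w,\,h(u,w)),\qquad Z(x)=F(x)+(1,1).$$

Then $G=F$, and $V(x)$ consists of the Jacobian of $F$, which is $p$-Hölder continuous on bounded sets. This gives A$_2$, and (3) on bounded sets. Since $h(u,0)=0$, the set $X$ is the curve $w=0$, and $\operatorname{dist}(x,X)\leqslant|w|\leqslant\|G(x)\|$. This gives A$_1$ and A$_3$.

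Take $\mu_0=M=1$, fix $j$, and drop the subscript $j$. At the points $x^\pm=(\pm s,\,t-s^b)$, with $\mu=1$,

$$G=\begin{pmatrix}t\\ \kappa ts\end{pmatrix},\qquad \xi=\begin{pmatrix}\pm t/(2s)&1\\ \pm t&0\end{pmatrix},\qquad\lambda=t^2(1+\kappa^2s^2).$$

For $d=x^\mp-x^\pm=(\mp2s,0)$ we have $G+\xi d=(0,(\kappa-2)ts)$. By (11),

$$\xi^{\mathrm T}(G+\xi d)+\lambda d=\bigl(\pm t^2s(\kappa-4-2\kappa^2s^2),\,0\bigr)=0.$$

So $d$ is the LM step. Both points have the same residual, so $r_k=0$ and $\mu_k$ stays equal to $1$. Started at $x^+$, the algorithm alternates between $x^+$ and $x^-$ forever. These points tend to $0$ as $j\to\infty$.

## CONCLUSIONS

Semismoothness, regularity and an error bound do not give the convergence stated in Ref. 1. Under the error bound and A$_4$, a weakening of the estimate on which that paper relies, the local analysis reduces to inequality (9) and a geometric series. The iterates converge locally with order $\min\{p(1+p),2\}$ when $p>(\sqrt5-1)/2$, and under these assumptions the range of $p$ cannot be enlarged.
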